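# Sharing a Coreset Among Many Users: Tight Bounds with Applications to Network Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman, Ozer and Rus showed that $O(1/\varepsilon)$ weighted input vectors approximate the mean of any set, with squared error at most $\varepsilon$ times its variance. They summarize a mobile network by applying this result to each of its $n$ users separately. We determine how far the guarantee extends when the users share their time stamps. Suppose that one set of time stamps is kept, together with $g$ weight vectors on it, and each user may choose any of these vectors. For $n\ge1/\varepsilon^2$, the worst-case number of time stamps is $\Theta(\sqrt{n/\varepsilon})$ when $g=1$. For every $g\ge2$ it is
$$\Theta\!\left(\frac h\varepsilon\Big(\frac{\varepsilon n}{\ln n}\Big)^{1/(h+1)}\right),\qquad h=\min\{g,\lceil\ln n\rceil\}.$$
All constants are absolute. The lower bounds hold for the proximity matrices of users who move on a line, even off-line and with negative weights. The upper bounds hold for arbitrary vectors in any dimension.

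## 1 Introduction

A GPS trace records where each of $n$ users was at each time stamp. Averaging the proximity of every two users over time gives a weighted social graph. Feldman, Ozer and Rus [1] compress this graph one row at a time. Their main theorem finds a weighted subset of $O(1/\varepsilon)$ vectors whose mean approximates the true mean, with an error measured by the variance. An advantage they point out is that the subset identifies representative time stamps.

These time stamps differ from user to user, so together they may number $n/\varepsilon$. There is good reason to share them. The locations at one time stamp take $O(n)$ words, and they determine the current proximity vectors of all $n$ users, however dense. There is also good reason to share the weights. With a single weight vector, the summary is itself a short weighted trace, and its proximity matrix is symmetric. With $g$ weight vectors, the users fall into $g$ types, each with one such trace.

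We ask how much sharing is possible if every user keeps the guarantee of [1], relative to that user's *own* variance. This paper contributes: (1) traces that force many time stamps, for every $g$; (2) a construction that matches these lower bounds up to an absolute constant.

**Theoretical Contribution:** Theorem 1 gives the full trade-off between $n$, $g$ and $\varepsilon$ for $n\ge1/\varepsilon^2$. Its main cases are:

| Weight vectors | Time stamps, necessary and sufficient |
|---|---|
| $1$ | $\Theta\big((n/\varepsilon)^{1/2}\big)$ |
| $2$ | $\Theta\big((n/(\varepsilon^2\ln n))^{1/3}\big)$ |
| $2\le g\le\ln n$ | $\Theta\big(g\,(n/(\varepsilon^g\ln n))^{1/(g+1)}\big)$ |
| $g\ge\ln n$ | $\Theta\big(\varepsilon^{-1}\ln n\big)$ |

Thus the size $O(1/\varepsilon)$ cannot be attained for a whole network, even with private weights for every user. A summary that stores all locations at the chosen time stamps can use $O(\varepsilon^{-1}n\ln n)$ words and no fewer. Reaching this memory requires $\Omega(\ln n)$ different weight vectors.

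### 1.1 Solution Overview

**Rare meetings:** A rare, close meeting adds little to a user's variance. But if its time stamp is chosen, it receives far more weight than it deserves and ruins that user's approximation. We build a trace in which, for any $g$ weight vectors on a small set, some user has such a meeting in all of them.

**Uneven weights:** The weight vectors may be concentrated or spread out, and disjoint or overlapping. We handle all cases with one distribution for the closeness of a meeting. Its tail has exponent $1$ for weak meetings, which defeats concentrated weights. It has exponent $3$ for strong meetings, which keeps the variance small.

**The matching construction:** Each uniform sample serves most of the remaining users. The last two samples are chosen together. The second avoids every time stamp that shares an outlying user with the first. This may exclude almost all the time stamps, yet we show that the surviving ones, reweighted, still have nearly the right mean for every user. This step gains the factor $\ln n$ in the denominator, which is absent for $g=1$.

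### 1.2 Related Work

For one user the problem is a form of the approximate Carathéodory theorem, and $\Theta(1/\varepsilon)$ is the right size; see [2] and the survey [3]. Applying [1] to the concatenation of the $n$ normalized vectors gives size $O(n/\varepsilon)$ with $g=1$. Repeated sampling with Markov's inequality gives $O(g\,n^{1/g}/\varepsilon)$. For $g\approx\ln n$ this is the amplification behind the median of means [4], so the upper bound in the last row of the table is standard.

When $g=1$ and each user holds one number, the question is an $\ell_2$-to-$\ell_\infty$ approximate Carathéodory problem. Reis and Rothvoss [5] reduce such problems to vector balancing, which gives the rate $\sqrt{n/\varepsilon}$ for bounded inputs, up to logarithmic factors. Importance sampling for several expectations at once is studied in [6]. We know of no earlier treatment of the trade-off in $g$.

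We borrow several ideas. Rescaling the vectors and then renormalizing the weights is adapted from [1]. Lemma 2 is the usual random lower bound for hitting sets, as for $\varepsilon$-nets [7]. Passing to the common non-neighbors of a random sample is a form of dependent random choice [8]. The main new ingredients are Lemmas 3 and 6.

## 2 Problem Statement

An *instance* consists of vectors $p_{j,t}\in\mathbb R^d$, one for each user $j\in[n]$ and time stamp $t\in[T]$. Both $d$ and $T$ are arbitrary. Let
$$\bar p_j=\frac1T\sum_tp_{j,t},\qquad \mathrm{var}_j=\frac1T\sum_t\|p_{j,t}-\bar p_j\|^2 .$$
In a *GPS instance*, $d=n$ and $p_{j,t}$ is the whole proximity vector of user $j$ at time $t$. As in [1], its $v$th entry is $e^{-\mathrm{dist}}$, where dist is the current distance between users $j$ and $v$.

A *weight vector* is a vector $w\in\mathbb R^T$ with $\sum_tw_t=1$. It *serves* user $j$ if
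$$\Big\|\sum_tw_tp_{j,t}-\bar p_j\Big\|^2\le\varepsilon\,\mathrm{var}_j .$$
This is the guarantee of Theorem 1 in [1].

**Problem 1.** Find an *$(\varepsilon,g)$-coreset*: at most $g$ weight vectors such that each user is served by one of them. Minimize its *size*, the number of time stamps in the union of their supports.

Our lower bounds allow negative weights, and our constructions use only non-negative ones. Throughout,
$$L=\ln n,\qquad r=\lfloor n/2\rfloor,\qquad h=\min\{g,\lceil L\rceil\},\qquad M=(\varepsilon n/L)^{1/(h+1)} .$$

## 3 New Constructions

### 3.1 Hard Traces

All our traces have $T=r$ time stamps, $r$ *residents* and $r$ *visitors*. Resident $j$ stays at the point $jR$ of the real line. The spacing $R$ is chosen last and is as large as needed. If $n$ is odd, the extra user stays at $0$.

**Couple traces.** Given sets $T_1,\dots,T_r\subseteq[T]$, place visitor $j$ at $jR$ at the times in $T_j$, and at $jR+1$ otherwise. These traces handle the two ends of the trade-off.

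The remaining range needs Algorithm 1, which is designed to defeat every coreset of size $K$.

> **Algorithm 1:** Hard-Trace$(n,h,K,\varepsilon)$
>
> 1. Set $\rho\gets1/(400\varepsilon K^2h^2)$ and $\psi(x)\gets\min\{x^3,h^2x\}$.
> 2. For all $j\in[r]$, $t\in[T]$ and $\ell\in[h]$, independently draw $\xi^\ell_{j,t}\in\{1,\frac12,\frac13,\dots\}$, with $\Pr[\xi^\ell_{j,t}\ge1/a]=\min\{1,\rho\psi(a)\}$ for $a=1,2,\dots$
> 3. Set $y_{j,t}\gets\max_\ell\xi^\ell_{j,t}$.
> 4. At time $t$, place visitor $j+t\pmod r$ at $jR+\ln(1/y_{j,t})$, for every $j$.

**Overview of Algorithm 1:** Lines 2–3 choose the closeness of each meeting as the maximum of $h$ independent *layers*. In Line 4, resident $j$ meets a different visitor at every time $t$, with proximity $y_{j,t}$. Errors made at different times therefore fall in different coordinates and cannot cancel.

### 3.2 Off-line Data Reduction

A user of variance zero is served by every weight vector. For the others, put $f_j(t)=(p_{j,t}-\bar p_j)/\sqrt{\mathrm{var}_j}$. We maintain the set $J$ of users who are not yet served, and stop if it becomes empty.

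A *peeling round* draws $k$ independent uniform time stamps and gives each draw weight $1/k$. The average of $f_j$ over the draws has expected squared norm $1/k$, so user $j$ remains unserved with probability at most $1/(\varepsilon k)$. Hence, with probability at least $1/2$, at most $2|J|/(\varepsilon k)$ users remain. We redraw until this happens.

After peeling, Algorithm 2 serves all the remaining users.

> **Algorithm 2:** Finish$(J,k,D)$
>
> 1. Set $\varphi(t)\gets\frac12\big(1+\frac1{|J|}\sum_{j\in J}\|f_j(t)\|^2\big)$, $\ \mu(t)\gets\varphi(t)/T$ and $F_j\gets f_j/\varphi$.
> 2. Draw the *first sample* $x_1,\dots,x_k$ independently from $\mu$.
> 3. Set $\tau\gets k\sqrt\varepsilon/(8D)$ and $B_j\gets\{t:\|F_j(t)\|>\tau\}$ for $j\in J$.
> 4. Write $x\sim t$ if some $B_j$ contains both $x$ and $t$, where $x=t$ is allowed. Set $\deg(t)\gets\mu\{x:x\sim t\}$.
> 5. Set $Z(t)\gets\prod_{i=1}^k\dfrac{\mathbf 1[x_i\not\sim t]}{1-\deg(t)}$.
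> 6. Draw the *second sample* of $k$ time stamps independently from the distribution $\mu'$ proportional to $Z\mu$.
> 7. Return a weight vector for each sample, giving each draw $t$ weight proportional to $1/\varphi(t)$.

**Overview of Algorithm 2:** Line 1 samples eventful time stamps more often and scales their vectors down. Line 3 marks the outliers $B_j$ of each user. If the first sample contains an outlier of user $j$, then Lines 4–6 keep all of $B_j$ out of the second sample. The denominator in Line 5 makes $\mathbb E\,Z(t)=1$ for every $t$. The *short version* of the algorithm skips Lines 3–6 and returns one weight vector.

## 4 Correctness

**Theorem 1 (Coreset shared by $n$ users).** *There are absolute constants $c_1,c_2,n_0>0$ such that the following holds for all $\varepsilon\in(0,1]$, $n\ge\max\{n_0,1/\varepsilon^2\}$ and $g\ge1$. Let $\Phi=\sqrt{n/\varepsilon}$ if $g=1$, and $\Phi=hM/\varepsilon$ if $g\ge2$.*

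*(i) There is a GPS instance on a line for which every $(\varepsilon,g)$-coreset has size at least $c_1\Phi$.*

*(ii) Every instance has an $(\varepsilon,g)$-coreset with non-negative weights and size at most $c_2\Phi$. It can be found in expected polynomial time.*

Below, $n$ is sufficiently large, and $o(1)$ terms are uniform in $\varepsilon$ and $g$. We often use $\varepsilon n\ge\sqrt n$. For $h\ge2$ it gives
$$\ln M\ge\frac L{3(h+1)}\ge\frac L{5h}.\tag{1}$$

### 4.1 The Lower Bound

Consider a couple trace. Let $q_j=|T_j|/T$, suppose $0<q_j<1$, and put $\Delta=1-1/e$. As $R\to\infty$, the variance of resident $j$ tends to $\Delta^2q_j(1-q_j)$. The error of a weight vector $w$ in the coordinate of visitor $j$ is exactly $\Delta(\sum_{t\in T_j}w_t-q_j)$. So, for large $R$, if $w$ serves resident $j$ then
$$\Big(\sum_{t\in T_j}w_t-q_j\Big)^2\le2\varepsilon q_j(1-q_j).\tag{2}$$

**Lemma 1.** *For $g=1$, some couple trace requires size at least $\frac13\sqrt{r/\varepsilon}$.*

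*Proof.* Take $T_j=\{j\}$. A weight vector with $K$ non-zero entries has an entry $w_j\ge1/K$. By (2), $1/K\le1/r+\sqrt{2\varepsilon/r}\le3\sqrt{\varepsilon/r}$. ∎

**Lemma 2.** *Some couple trace requires size at least $L/(16\varepsilon)$, for every $g$.*

*Proof.* Put each $t$ into each $T_j$ independently, with probability $\theta=1-e^{-4\varepsilon}\ge4\varepsilon/(1+4\varepsilon)$. Since $\theta T=\Omega(\sqrt n)$, Chernoff's bound shows that, with probability $1-o(1)$, all $j$ satisfy
$$q_j\ge0.9\,\theta>\frac{2\varepsilon}{1+2\varepsilon}.$$

Let $K=\lfloor L/(16\varepsilon)\rfloor$. A fixed set of $K$ time stamps misses $T_j$ with probability $e^{-4\varepsilon K}\ge n^{-1/4}$. So the probability that some such set meets every $T_j$ is at most $n^K\exp(-rn^{-1/4})$. This is $o(1)$, because $KL\le\sqrt n\,L^2$.

Fix a trace with both properties. The support of a coreset of size at most $K$ misses some $T_j$. Then (2) gives $q_j\le2\varepsilon/(1+2\varepsilon)$, a contradiction. ∎

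Lemma 1 proves (i) for $g=1$. Lemma 2 proves it when $g\ge2$ and $M<2^{24}$, since then $\Phi=O(L/\varepsilon)$.

Assume from now on that $g\ge2$ and $M\ge2^{24}$. Having $h=\lceil L\rceil$ would give $M\le e$, so $h=g<L$. Run Algorithm 1 with
$$K=\lfloor2^{-23}hM/\varepsilon\rfloor,\qquad\text{and put}\qquad m=\varepsilon K/h .$$
Then $1\le m\le2^{-23}M$. Also $\varepsilon K\le L(\varepsilon n)^{1/3}$, so $K\le T/2$. We show that, with probability $1-o(1)$, the trace has no $(\varepsilon,h)$-coreset of size at most $K$.

Let $S$ be a set of $K$ time stamps. A *profile* on $S$ is a vector $a$ of non-negative integers with $\sum_{t\in S}a_t=K$. Profiles will be rounded weight vectors. A vector $y$ *catches* $a$ if $a_ty_t\ge1$ for some $t\in S$.

**Lemma 3.** *Fix $S$, any $h$ profiles on $S$, and a resident $j$. The vector $(y_{j,t})_t$ catches all the profiles with probability at least $(2^{21}m)^{-h}$.*

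*Proof.* For $1\le i\le h$ let $\Lambda_i=2^{16}m(h/i)^3\ge8$, and let $\pi_s=\prod_{i\le s}\Lambda_i^{-1}$. We claim that, for any $s\le h$ profiles, the maximum of $s$ independent layers catches all of them with probability at least $\pi_s$. This suffices, since
$$\pi_h=(2^{16}m)^{-h}\,(h!/h^h)^3\ge(2^{16}e^3m)^{-h}\ge(2^{21}m)^{-h}.$$

We use induction on $s$, where $s=0$ is trivial. Let $N$ be the number of profiles caught by the first layer $\xi$. If $N\ge1$, then the other $s-1$ layers catch the remaining profiles with conditional probability at least $\pi_{s-N}\ge\pi_s\Lambda_s8^{N-1}$. It is therefore enough to prove
$$\mathbb E\big[8^{N-1}\mathbf 1[N\ge1]\big]\ge1/\Lambda_s.\tag{3}$$

Let $A_t$ be the sum of the entries of the $s$ profiles at $t$, so $\sum_{t\in S}A_t=sK$. For each $t$ with $A_t>0$, sort these $s$ entries. Since $\sum_{i\le s}2^{-i}<1$, there is an index $N_t\ge1$ such that the $N_t$th largest entry $b_t$ satisfies
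$$b_t\ge2^{-N_t}A_t .$$
On the event $E_t=\{\xi_t\ge1/b_t\}$ we have $N\ge N_t$. These events are independent.

If $\sum_t\Pr[E_t]>1/2$, then $\Pr[N\ge1]\ge1-e^{-1/2}>1/8$, and (3) holds.

Otherwise $\Pr[E_t]=\rho\psi(b_t)$ for each $t$. The probability that $E_t$ is the only one of these events to occur is then at least $\rho\psi(b_t)/2$. The function $\psi$ is increasing and satisfies $\psi(x/2)\ge\psi(x)/8$, so $\psi(b_t)\ge8^{-N_t}\psi(A_t)$. Hence the left side of (3) is at least
$$\frac\rho{16}\sum_{t\in S}\psi(A_t).$$
Because $s\le h$, we have $\psi(x)\ge(s/2)^2(x-s/2)$ for all $x\ge0$. Summing over $S$ gives $\sum_t\psi(A_t)\ge s^3K/8$. So the left side of (3) is at least
$$\frac{\rho s^3K}{128}=\frac{(s/h)^3}{51200\,m}\ge\frac1{\Lambda_s}.\qquad∎$$

**Bound on the number of choices:** There are at most $n^K4^{Kh}\le e^{3KL}$ ways to choose $S$ and $h$ profiles on it. Moreover,
$$\frac{\varepsilon n}L=M^{h+1}\ge(2^{23}m)^{h+1}\ge12hm\,(2^{21}m)^h .$$
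Since $r\ge n/3$ and $K=hm/\varepsilon$, this gives $r(2^{21}m)^{-h}\ge4KL$. The residents are independent. By Lemma 3, the probability that no resident catches all the profiles of a fixed choice is at most $e^{-4KL}$. Thus, with probability $1-o(1)$:

(A) For every $S$ and every $h$ profiles on $S$, some resident catches them all.

**Bound on the variance:** Summation by parts, with $a^{-2}-(a+1)^{-2}\le2a^{-3}$, shows that one entry of one layer satisfies
$$\mathbb E\,\xi^2\le\sum_{a\ge1}\frac{2\rho\psi(a)}{a^3}\le2\rho\Big(h+h^2\sum_{a>h}a^{-2}\Big)\le4\rho h .$$
Hence $\mathbb E\,y_{j,t}^2\le\sigma^2$, where $\sigma^2=4\rho h^2=1/(100\varepsilon K^2)$. The variables $y_{j,t}^2$ are independent and lie in $[0,1]$, and
$$T\sigma^2\ge\frac{\varepsilon n}{300(\varepsilon K)^2}\ge\frac{n^{1/6}}{300L^2}.$$
By Chernoff's bound, with probability at least $1-re^{-T\sigma^2/3}=1-o(1)$:

(B) Every resident $j$ has $\frac1T\sum_ty_{j,t}^2\le2\sigma^2$.

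Fix an outcome that satisfies (A) and (B). As $R\to\infty$, only two entries of $p_{j,t}$ survive: the constant self-proximity $1$, and the entry $y_{j,t}$ of visitor $j+t$. So for large $R$, every resident has $\mathrm{var}_j\le3\sigma^2$, that is,
$$\varepsilon\,\mathrm{var}_j\le0.03/K^2.\tag{4}$$

**Bound on the error:** Let $y_0=\min_{j,t}y_{j,t}>0$. Take $R$ so large that all other entries of the residents' vectors are at most $y_0/(5T)$.

For a weight vector $w$ and a resident $j$, let
$$\Gamma=\max_t|w_t-1/T|\,y_{j,t},$$
and let $t^*$ attain the maximum. The error vector is $\sum_t(w_t-1/T)p_{j,t}$. Consider its coordinate at visitor $j+t^*$. Time $t^*$ contributes $\pm\Gamma$. Every other time $t$ contributes at most $|w_t-1/T|\,y_0/(5T)\le\Gamma/(5T)$ in absolute value. Thus the error has norm at least $4\Gamma/5$.

Now take any $h$ weight vectors supported in a set $S$ of size $K$. Each of them satisfies $\sum_{t\in S}(w_t-1/T)=1-K/T\ge1/2$, and so
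$$\sum_{t\in S}\big\lfloor4K|w_t-1/T|\big\rfloor\ge2K-K=K .$$
We may therefore choose for each of them a profile $a$ with $a_t\le4K|w_t-1/T|$.

By (A), one resident catches all $h$ profiles. For this resident, each of the weight vectors has $\Gamma\ge1/(4K)$, and hence squared error at least $1/(5K)^2=0.04/K^2$. By (4), none of them serves the resident. Every $(\varepsilon,g)$-coreset thus has size at least $K+1\ge2^{-23}\Phi$. This proves (i). ∎

### 4.2 The Upper Bound

We use the following inequality of Pinelis [9, Theorem 3.4]. Let $Y_0=0,Y_1,\dots,Y_k$ be a martingale in a Euclidean space. Suppose that, almost surely, its increments have norm at most $\alpha$ and their conditional second moments sum to at most $\beta$. Then for every $\gamma>0$,
$$\Pr\big[\|Y_k\|\ge\gamma\big]\le2\Big(\frac{e\beta}{\alpha\gamma}\Big)^{\gamma/\alpha}.\tag{5}$$

Consider a call Finish$(J,k,D)$. In this subsection, $m=\varepsilon k$ and $\delta=\sqrt\varepsilon/2$, so
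$$\tau=\frac{k\delta}{4D},\qquad\tau\delta=\frac m{16D},\qquad\tau^2=\frac{km}{64D^2}.$$
The average of $\varphi$ is $1$, so $\mu$ is a distribution. Since $\varphi\ge1/2$ and $4x\le(1+x)^2$, for all $j\in J$ and $t\in[T]$ we have
$$\mathbb E_\mu F_j=0,\qquad\mathbb E_\mu\|F_j\|^2\le2,\qquad\sum_{i\in J}\|F_i(t)\|^2\le|J|.\tag{6}$$
Add an index $0$ with $F_0=1/\varphi-1$. It satisfies $\mathbb E_\mu F_0=0$ and $|F_0|\le1$.

Call a sample *good for $j$* if the average of $F_j$ over it has norm at most $\delta$. If a sample is good for both $0$ and $j$, then its weight vector $w$ serves user $j$. Indeed, $\sum_tw_tf_j(t)$ equals the sample average of $F_j$ divided by the sample average of $1/\varphi$, and the latter is at least $1-\delta\ge1/2$.

**Lemma 4.** *Let $F$ be a random vector with $\|F\|\le\tau$, $\|\mathbb EF\|\le\delta/2$ and $\mathbb E\|F\|^2\le V$. The average of $k$ independent copies of $F$ has norm greater than $\delta$ with probability at most $2(16eDV/m)^D$.*

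*Proof.* Apply (5) to the centered partial sums, with $\alpha=2\tau$, $\beta=kV$ and $\gamma=k\delta/2$. ∎

**Lemma 5.** *If $|J|\le m^2/(64D^2\varepsilon)$, then the short version of Algorithm 2 serves all of $J$, except with probability at most $2(n+1)(32eD/m)^D$.*

*Proof.* The hypothesis says that $|J|\le\tau^2$. By (6), Lemma 4 applies with $V=2$ to every $j\in J\cup\{0\}$. Take a union bound. ∎

**Lemma 6.** *Suppose that $1\le D\le L$, $\ m\ge L^6$, $\ m^{D/2}\ge n^2$, and*
$$|J|\le\frac{m^3\ln m}{2^{18}D^4\varepsilon}.$$
*With probability $1-o(1)$, every user in $J$ is served by one of the two weight vectors of Algorithm 2.*

*Proof.* Put $\lambda=(\ln m)/32$ and $Q=e^{2\lambda}=m^{1/16}$. For large $n$ we have $\tau\delta\ge4$, and so $\tau\ge1$; set $B_0=\emptyset$. We also have $64eDQ\le\sqrt m$. Thus the probability in Lemma 4 is at most $2/n^2$ whenever $V\le4Q$.

By (6), each $B_j$ has measure at most $2/\tau^2$, and each time stamp lies in at most $|J|/\tau^2$ of these sets. Hence
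$$\deg(t)\le\frac{2|J|}{\tau^4}\le\frac\lambda k\le\frac12\qquad\text{for all }t.\tag{7}$$

**The first sample:** Replace $F_j$ by zero on $B_j$. This moves its mean by at most $\mathbb E_\mu\|F_j\|^2/\tau\le2/\tau\le\delta/2$. Apply Lemma 4 to all these truncated functions. With probability $1-o(1)$, the first sample is good for $0$ and for every $j$ whose set $B_j$ it misses.

**Bound on the bias:** Let $F$ be any function with $\mathbb E_\mu\|F\|^2\le2$. Let $Z_i$ be the product of the first $i$ factors in Line 5, and put
$$Y_i=\mathbb E_\mu[Z_iF]-\mathbb E_\mu F .$$
Condition on $x_1,\dots,x_{i-1}$, and define
$$H(t)=\frac{Z_{i-1}(t)F(t)}{1-\deg(t)},\qquad G(x)=\sum_{t\sim x}\mu(t)H(t).$$
By (7), $\|H(t)\|\le(1-\lambda/k)^{-k}\|F(t)\|\le Q\|F(t)\|$. Also,
$$Y_i-Y_{i-1}=\sum_t\mu(t)H(t)\big(\deg(t)-\mathbf 1[x_i\sim t]\big)=\mathbb E_\mu G-G(x_i),$$
so $(Y_i)$ is a martingale.

By Cauchy–Schwarz and (7),
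$$\|G(x)\|^2\le\frac\lambda k\sum_{t\sim x}\mu(t)\|H(t)\|^2\le\frac{2Q^2\lambda}k .$$
Averaging the first inequality over $x$ drawn from $\mu$, and using (7) again, gives the stronger estimate $\mathbb E_\mu\|G\|^2\le2Q^2\lambda^2/k^2$. We may therefore apply (5) with
$$\alpha=2Q\sqrt{2\lambda/k},\qquad\beta=2Q^2\lambda^2/k,\qquad\gamma=\delta/4=\tfrac18\sqrt{m/k}.$$
For large $n$,
$$\frac\gamma\alpha=\frac{\sqrt m}{16Q\sqrt{2\lambda}}\ge m^{1/3}\ge L^2,\qquad\frac{e\beta}{\alpha\gamma}=\frac{8eQ\lambda^2}{\sqrt{2\lambda m}}\le\frac1e .$$
So $\|Y_k\|\le\delta/4$, except with probability at most $2e^{-L^2}$.

Apply this to the constant function $1$ and to every $F_j$ with $j\in J\cup\{0\}$. With probability $1-o(1)$, we get $\mathbb E_\mu Z\ge1/2$ and $\|\mathbb E_\mu[ZF_j]\|\le\delta/4$ for all these $j$. Since $0\le Z\le Q$, the distribution $\mu'$ is then well defined and satisfies
$$\|\mathbb E_{\mu'}F_j\|\le\delta/2,\qquad\mathbb E_{\mu'}\|F_j\|^2\le4Q.\tag{8}$$

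**The second sample:** Fix a first sample with all the above properties. If it meets $B_j$, then $Z$ vanishes on $B_j$, so $\|F_j\|\le\tau$ on the support of $\mu'$. The same bound holds for $F_0$. By (8) and Lemma 4, with probability $1-o(1)$ the second sample is good for $0$ and for all such $j$. Every other user in $J$ is served by the first sample. ∎

It remains to choose the parameters.

**The case $g=1$:** Run the short version with $D=5$ and $k=\lceil40\sqrt{n/\varepsilon}\rceil$. Then $n\le m^2/(1600\varepsilon)$ and $m\ge n^{1/4}$. By Lemma 5, the failure probability is $O(n^{-1/4})$.

For $g\ge2$, fix an absolute constant $C\ge256$ such that $C^{i+1}\ge2^{18}(20i)^4\cdot5i$ for all $i\ge2$. Use peeling rounds of size $k_0=\lceil2CM/\varepsilon\rceil$. Each round divides $|J|$ by at least $CM$. Since $n=LM^{h+1}/\varepsilon$, after $i$ rounds
$$|J|\le\frac{L\,(CM)^{h+1-i}}{\varepsilon\,C^{h+1}}.\tag{9}$$

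**The case $2\le h\le\ln L$:** Peel $h-2$ times, then run Algorithm 2 with $k=k_0$ and $D=20h\le L$. By (1), $\ln m\ge L/(5h)$. This gives $m\ge L^6$ and $m^{D/2}\ge n^2$. By (9) and the choice of $C$,
$$|J|\le\frac{Lm^3}{\varepsilon C^{h+1}}\le\frac{m^3\ln m}{2^{18}D^4\varepsilon}.$$
So Lemma 6 applies. We have used $h$ weight vectors and at most $hk_0=O(\Phi)$ time stamps.

**The case $h>\ln L$:** Peel $h-1$ times, then run the short version with $D=2L$ and $k=k_0+\lceil64e^2L/\varepsilon\rceil$. Here $C^{h+1}\ge256L^3$, so (9) gives $|J|\le m^2/(64D^2\varepsilon)$. Also $32eD/m\le1/e$. By Lemma 5, the failure probability is at most $2(n+1)/n^2$. We have used $h$ weight vectors and $O((hM+L)/\varepsilon)$ time stamps. This is $O(\Phi)$, because (1) gives $L\le5hM$.

In every case, each random step succeeds with probability at least $1/2$, and its success can be checked in polynomial time. Repeating the failed steps proves (ii). ∎

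## 5 Conclusion

We determined, up to absolute constants, how many time stamps are needed to give the variance guarantee of [1] to all $n\ge1/\varepsilon^2$ users of a network with $g$ weight vectors. The number is polynomial in $n$ for every fixed $g$. It falls to $\Theta(\varepsilon^{-1}\ln n)$ at $g=\Theta(\ln n)$, and more weight vectors do not reduce it further.

The lower bounds count input time stamps, so they do not restrict other encodings of the proximity matrix. The matching construction is randomized and off-line. We leave open whether a deterministic streaming algorithm attains the same sizes, as well as the range $n<1/\varepsilon^2$.
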